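\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,framed}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\rline}{{\mathbb R}}
\newcommand{\nline}{{\mathbb N}}
\newcommand{\Lscr}{{\mathcal L}}
\newcommand{\Jscr}{{\mathcal J}}
\newcommand{\Nscr}{{\mathcal N}}
\newcommand{\af}{{\mathfrak a}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\bbm}[1]{\left[\begin{matrix} #1 \end{matrix}\right]}
\newcommand{\sbm}[1]{\left[\begin{smallmatrix} #1 \end{smallmatrix}\right]}

\begin{document}

\begin{center}
{\Large\bf A short proof of LQR based $\omega$-stabilization\\[1ex]
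for a heat equation with memory}\\[2ex]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
We study a heat equation with exponentially fading memory on a bounded domain,
controlled by finitely many interior inputs. Fix a decay rate $\omega>0$ below
the threshold $\omega_0$ imposed by the memory, and suppose that the inputs
satisfy a Hautus-type condition. Consider an LQR problem with coercive weights
and a convergent Galerkin scheme which uses the same subspace for the
temperature and the memory variable. Sistla, Akram, Mitra and Natarajan proved
that the approximate Riccati operators converge strongly, that the feedback
gains converge in norm, and that these gains eventually stabilize the equation
with a rate larger than $\omega$. We give a short direct proof of their theorem.
The Galerkin scheme reproduces the noncompact part of the inverse of the state
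operator exactly on the Galerkin subspace. It follows that every trajectory of
the approximate system is tracked by a trajectory of the original system. Two
applications of this fact give the stabilizability of the approximate systems
and the convergence of the optimal costs. No approximation theorem for
semigroups or Riccati equations is used. The proof also bounds, in operator
norm, the difference between the approximate Riccati operator and the
compression of the exact one to the Galerkin subspace.
\end{abstract}

\noindent
{\bf Keywords}. Elliptic projection, Galerkin approximation, heat equation with
memory, optimal cost, Riccati equation, stabilizability

%=====================================================================
\section{Introduction}\label{sec1}

Let $\Omega\subset\rline^d$ be a bounded open set and let $\eta,\kappa>0$. This
paper concerns the equation
\begin{equation}\label{eq:pide}
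 y_t-\eta\Delta y-\int_0^t e^{-\kappa(t-s)}\Delta y(\cdot,s)\,ds
 =\sum_{k=1}^m b_k u_k(t)\quad\text{in }\Omega\times(0,\infty),
\end{equation}
with $y=0$ on $\partial\Omega$. The functions $b_k\in L^2(\Omega)$ are given and
the scalars $u_k(t)$ are the inputs. Put $\omega_0=\kappa+1/\eta$. For
$0<\omega<\omega_0$, the $\omega$-stabilization problem asks for a computable
state feedback under which the solutions of \eqref{eq:pide} decay at an
exponential rate larger than $\omega$.

Memory is known to obstruct null controllability of heat equations, see
\cite{GuIm}, \cite{IvPa}, which makes stabilization a natural goal. The
eigenvalues associated with \eqref{eq:pide} were analyzed in \cite{AkMi}. They
accumulate at $-\omega_0$, so the state operator $A$ has no compact resolvent.
Sistla, Akram, Mitra and Natarajan \cite[Theorem 4.5]{SAMN} showed that, under a
Hautus-type condition on the $b_k$, the $\omega$-stabilization problem can
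nevertheless be solved using Galerkin approximations of a linear quadratic
regulator (LQR) problem. Their proof first locates the limits of approximate
closed-loop eigenvalues by weak compactness and contradiction. It then derives
uniform resolvent bounds on the boundary of a sector and obtains uniform
stabilizability from a contour integral. Finally it verifies, with the help of
the Trotter--Kato theorem, five conditions under which an approximation theorem
of Banks and Kunisch \cite{BaKu} applies. The recent work \cite{SiNa} on a model
with advection takes the same route.

A second approach to the approximation of parabolic LQR problems rests on error
estimates and gives rates of convergence, see \cite{AMNR}, \cite{BaRa},
\cite{KrKu} and \cite[Chapter 4]{LaTr}. The theory in \cite{LaTr} starts from
convergence, in operator norm on the whole state space, of the inverses of the
approximations $A_n$ to $A^{-1}$. This is impossible here, since $A^{-1}$ is not
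compact. In the spectral approximation of noncompact operators, Descloux, Nassif
and Rappaz \cite{DNR} deal with the same obstacle by measuring the error only on
the approximating subspace.

In this article we combine these two viewpoints to obtain a short proof of
\cite[Theorem 4.5]{SAMN}, with no additional hypothesis. The argument has three
parts.
\begin{enumerate}
\item[(i)] Explicit formulas for $A^{-1}$ and $A_n^{-1}$ show that they are
close in norm on the Galerkin subspace. Plancherel's theorem converts this into
an error bound for trajectories (Proposition \ref{pr:error}).
\item[(ii)] By feeding back the error, the original system can be made to track
any trajectory of the approximate system (Proposition \ref{pr:track}).
\item[(iii)] Applying (ii) to two particular trajectories shows that the
approximate system is stabilizable and that the two optimal costs are close
(Theorem \ref{thm:main}).
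\end{enumerate}
Estimating Riccati operators by comparing optimal costs is an established device,
see \cite[Chapter 4]{LaTr}. So is the passage from elliptic to parabolic error
estimates through resolvents, see \cite{Th}. What we add is the observation that
the restricted norm estimate holds for \eqref{eq:pide}, and that through (ii) it
alone gives the convergence result. As a by-product we obtain the operator norm
estimate \eqref{eq:rate}, which is not in \cite{SAMN}. No result of \cite{SAMN}
is used. Besides basic facts about Sobolev spaces and semigroups, we quote only
the Hautus test for matrices and the textbook solution of the LQR problem.

Section \ref{sec2} formulates the problem and Section \ref{sec3} proves the facts
we need about the original system. Steps (i)--(iii) are carried out in Section
\ref{sec4}. Section \ref{sec5} evaluates the error bound for two schemes and
Section \ref{sec6} concludes the paper.

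\medskip\noindent
{\bf Notations and definitions}. Spaces are real, and are complexified when
eigenvectors, resolvents or Fourier transforms appear. The inner product of
$H^1_0=H^1_0(\Omega)$ is $\langle\nabla\cdot,\nabla\cdot\rangle_{L^2}$. Bounded
operators from $X$ to $Y$ form the space $\Lscr(X,Y)$, and nonnegative operators
are understood to be self-adjoint. For a Hilbert space valued function of time,
$\|\cdot\|_{(0,\tau)}$ is its $L^2$ norm on $(0,\tau)$. The constant $C$ may
change from line to line. It never depends on the order of approximation $n$, the
horizon $\tau$, the frequency $\sigma$, or the states and inputs being estimated.

The strongly continuous semigroup generated by $F$ is written $e^{Ft}$, and
solutions of evolution equations are mild solutions. A bounded operator $K$
\emph{stabilizes} $(F,B)$ if $e^{(F+BK)t}$ is exponentially stable, and $(F,B)$
is \emph{stabilizable} if such a $K$ exists. If $D$ is bounded, then $F+D$ is a
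generator and \cite[Chapter 3, Theorem 1.1]{Pa}
\begin{equation}\label{eq:pert}
 \|e^{Ft}\|\le Me^{-\nu t}\ \ \forall\,t\ge0\quad\Longrightarrow\quad
 \|e^{(F+D)t}\|\le Me^{(M\|D\|-\nu)t}\ \ \forall\,t\ge0 .
\end{equation}
Mild solutions do not change when the term $Dx$ is moved between the generator
and the forcing.

%=====================================================================
\section{Problem statement}\label{sec2}

We use the formulation of \cite{SAMN}. Let $X=L^2\times H^1_0$ and
$V=H^1_0\times H^1_0$. In terms of $z(t)=\int_0^te^{-\kappa(t-s)}y(s)\,ds$ and
$x=\sbm{y\\z}$, equation \eqref{eq:pide} becomes $\dot x=Ax+Bu$ in $X$, where
\begin{equation}\label{eq:AB}
 A\bbm{y\\z}=\bbm{\Delta(\eta y+z)\\ y-\kappa z},\qquad
 Bu=\bbm{\sum_{k=1}^m b_ku_k\\0},
\end{equation}
and $D(A)=\{\sbm{y\\z}\in V\mid \Delta(\eta y+z)\in L^2\}$. When $\partial\Omega$
is of class $C^2$, as in \cite{SAMN}, the last condition is equivalent to
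$\eta y+z\in H^2(\Omega)$ by elliptic regularity. We will not need this.

\begin{framed}
\begin{problem}\label{prob}
For a given $\omega\in(0,\omega_0)$, compute $K_\omega\in\Lscr(X,\rline^m)$ for
which there are $M,\gamma>0$ with
\[
 \|e^{(A+BK_\omega)t}\|_{\Lscr(X)}\le Me^{-(\omega+\gamma)t}\qquad\forall\,t\ge0 .
\]
\end{problem}
\end{framed}

Equivalently, $K_\omega$ must stabilize $(A_\omega,B)$, where
$A_\omega=A+\omega I$. The rate $\omega\in(0,\omega_0)$ is fixed from now on.

%=====================================================================
\section{Properties of the operators $A$ and $B$}\label{sec3}

Section \ref{sec3.1} gives the inverse of $A$ and a bound for its resolvent. In
Section \ref{sec3.2} we reduce the stabilizability of $(A_\omega,B)$ to a
statement about matrices.

\subsection{The inverse and the resolvent of $A$}\label{sec3.1}

Let $G=(-\Delta)^{-1}\in\Lscr(L^2,H^1_0)$, so that
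$\langle G\phi,p\rangle_{H^1_0}=\langle\phi,p\rangle_{L^2}$ for $p\in H^1_0$.
Being the adjoint of the compact embedding of $H^1_0$ in $L^2$, the operator $G$
is compact. The matrix $S=\sbm{\eta&1\\-1&\kappa}$ has determinant
$\eta\omega_0>0$, and we read off from \eqref{eq:AB} that $A$ has the bounded
inverse given by
\begin{equation}\label{eq:inv}
 -A^{-1}\bbm{\phi\\ \chi}=S^{-1}\bbm{G\phi\\ \chi}
 \qquad\forall\,\bbm{\phi\\ \chi}\in X .
\end{equation}
Define a form on $V$ by
\[
 \af\left(\bbm{y\\z},\bbm{p\\q}\right)
 =\langle\eta y+z,p\rangle_{H^1_0}+\langle\kappa z-y,q\rangle_{H^1_0}.
\]
Then $\langle -Ax,x'\rangle_X=\af(x,x')$ for $x\in D(A)$ and $x'\in V$. The form
is bounded on $V$ and
$\Re\af(x,x)=\eta\|y\|_{H^1_0}^2+\kappa\|z\|_{H^1_0}^2$. By the Poincar\'e
inequality there is therefore a $c>0$ such that
\begin{equation}\label{eq:coer}
 \|x\|_X^2+|\af(x,x)|\le c\,\Re\af(x,x)\qquad\forall\,x\in V .
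\end{equation}

\begin{framed}
\begin{proposition}\label{pr:gen}
The operator $A$ generates an exponentially stable semigroup on $X$ and
\begin{equation}\label{eq:res}
 \|(i\sigma I-A)^{-1}\|_{\Lscr(X)}\le\frac{1+c}{1+|\sigma|}
 \qquad\forall\,\sigma\in\rline .
\end{equation}
\end{proposition}
\end{framed}

\begin{proof}
The operator $A$ is densely defined and dissipative. Its resolvent set contains
$0$, and hence also a positive number. So $A$ is a generator by the
Lumer--Phillips theorem \cite[Chapter 1, Theorem 4.3]{Pa}. Along classical
solutions of $\dot x=Ax$, \eqref{eq:coer} gives
$\frac{d}{dt}\|x\|_X^2\le-\frac2c\|x\|_X^2$, whence $\|e^{At}\|\le e^{-t/c}$.

If $(i\sigma I-A)x=f$, then $i\sigma\|x\|_X^2+\af(x,x)=\langle f,x\rangle_X$. In
particular $\Re\af(x,x)\le\|f\|_X\|x\|_X$, and so
\[
 (1+|\sigma|)\|x\|_X^2\le\|x\|_X^2+|\af(x,x)|+\|f\|_X\|x\|_X
 \le(1+c)\|f\|_X\|x\|_X .\qedhere
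\]
\end{proof}

\subsection{Stabilizability of $(A_\omega,B)$}\label{sec3.2}

Let $(\psi_j)_{j\in\nline}$ be an orthonormal basis of $L^2$ consisting of
Dirichlet eigenfunctions, with $-\Delta\psi_j=\lambda_j\psi_j$ and
$0<\lambda_j\to\infty$. Then $X$ is the orthogonal sum of the planes $X_j$ with
orthonormal bases $\sbm{\psi_j\\0}$, $\lambda_j^{-1/2}\sbm{0\\ \psi_j}$. On $X_j$
the operator $A$ acts as the matrix
\[
 \Lambda_j=\bbm{-\eta\lambda_j&-\sqrt{\lambda_j}\\ \sqrt{\lambda_j}&-\kappa},
\]
so $e^{At}$ is block diagonal with blocks $e^{\Lambda_jt}$. The eigenvalues
$\mu_j^\pm$ of $\Lambda_j$, which are those found in \cite{AkMi}, are the roots
of
\begin{equation}\label{eq:char}
 \mu(\mu+\kappa)+\eta\lambda_j(\mu+\omega_0)=0 .
\end{equation}
We label them so that $\Re\mu_j^-\le\Re\mu_j^+$ and put
$\Jscr=\{j\in\nline\mid\Re\mu_j^+\ge-\omega\}$. The following criterion is that
of \cite[Theorem 3.5]{SAMN}. We prove it by the classical method of splitting off
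finitely many modes \cite[Section 5.2]{CuZw}.

\begin{framed}
\begin{theorem}\label{thm:stab}
The pair $(A_\omega,B)$ is stabilizable provided that
\begin{equation}\label{eq:hautus}
 B^*\bbm{\phi\\0}\ne0\quad\text{whenever }\ 0\ne\phi\in H^1_0,\ \
 -\Delta\phi=\lambda_j\phi,\ \ j\in\Jscr .
\end{equation}
\end{theorem}
\end{framed}

\begin{proof}
By the quadratic formula, $\mu_j^\pm$ are real for large $j$ and
$\mu_j^-/\lambda_j\to-\eta$. Since $\mu_j^+\mu_j^-=\eta\omega_0\lambda_j$, we get
$\mu_j^+\to-\omega_0$. The corresponding eigenvectors
$\big(1,\sqrt{\lambda_j}/(\mu_j^-+\kappa)\big)$ and
$\big((\mu_j^++\kappa)/\sqrt{\lambda_j},1\big)$ tend to $(1,0)$ and $(0,1)$.
Hence, for a fixed $\omega_1\in(\omega,\omega_0)$, there is an $N$ such that
\begin{equation}\label{eq:tail}
 \|e^{\Lambda_jt}\|\le2e^{-\omega_1t}\qquad\forall\,j>N,\quad\forall\,t\ge0 .
\end{equation}

Let $P_Z$ be the orthogonal projection onto $Z=X_1\oplus\dots\oplus X_N$. The
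Hautus test \cite{Ha} says that the finite-dimensional pair $(A_\omega|_Z,P_ZB)$
is stabilizable if $B^*w\neq0$ for every eigenvector $w=\sbm{p\\q}$ of $(A|_Z)^*$
whose eigenvalue $\mu$ satisfies $\Re\mu\ge-\omega$. Take such a $w$. If its
component in $X_j$ is nonzero, then that component is an eigenvector of
$\Lambda_j^\top$. So \eqref{eq:char} holds and $j\in\Jscr$. As $\mu\ne-\omega_0$,
equation \eqref{eq:char} shows that all these $j$ have the same $\lambda_j$, and
thus $-\Delta p=\lambda_jp$. Also $p\ne0$, because $(0,1)$ is not an eigenvector
of $\Lambda_j^\top$. Applying \eqref{eq:hautus} to the real or the imaginary part
of $p$ gives $B^*w=B^*\sbm{p\\0}\ne0$.

So some $K_Z$ stabilizes $(A_\omega|_Z,P_ZB)$. Apply $u=K_ZP_Zx$ in
$\dot x=A_\omega x+Bu$. Then $P_Zx$ and $u$ decay exponentially. By
\eqref{eq:tail} and variation of constants so does $(I-P_Z)x$, all bounds being
proportional to $\|x(0)\|_X$.
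\end{proof}

%=====================================================================
\section{LQR controller design}\label{sec4}

Let $Q\in\Lscr(X)$ be self-adjoint and coercive, and let $R\in\rline^{m\times m}$
be symmetric and positive definite. For $0<\tau\le\infty$ define
\[
 \Nscr_\tau(x,u)=\Big(\int_0^\tau\big(\langle Qx(t),x(t)\rangle_X
 +u(t)^\top Ru(t)\big)\,dt\Big)^{1/2}.
\]
This is a norm on pairs of square integrable functions. It is equivalent to
$\|x\|_{(0,\tau)}+\|u\|_{(0,\tau)}$, with constants independent of $\tau$. The
LQR problem is to minimize $\Nscr_\infty(x,u)^2$ over
$u\in L^2((0,\infty);\rline^m)$ subject to
\begin{equation}\label{eq:sys}
 \dot x=A_\omega x+Bu,\qquad x(0)=x^0 .
\end{equation}
Its Riccati equation, understood as an identity of forms on $D(A)$, is
\begin{equation}\label{eq:ric}
 A_\omega^*\Pi+\Pi A_\omega-\Pi BR^{-1}B^*\Pi+Q=0 .
\end{equation}
We recall the standard solution of this problem
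\cite[Theorems 6.2.4 and 6.2.7]{CuZw}. It is valid for any generator on a Hilbert
space and any bounded control operator. The detectability required there is
automatic for coercive $Q$.

\begin{framed}
\begin{theorem}\label{thm:lqr}
If $(A_\omega,B)$ is stabilizable, then \eqref{eq:ric} has exactly one
nonnegative solution $\Pi\in\Lscr(X)$, and $K_\infty=-R^{-1}B^*\Pi$ stabilizes
$(A_\omega,B)$. The minimal cost is $\langle\Pi x^0,x^0\rangle_X$ and it is
attained by the feedback $u=K_\infty x$.
\end{theorem}
\end{framed}

\subsection{Finite-dimensional approximations}\label{sec4.1}

For $n\in\nline$ let $H_n\subset H^1_0$ be a finite-dimensional subspace. We give
$V_n=H_n\times H_n$ the inner product of $X$ and denote by $P_n$ the orthogonal
projection of $X$ onto $V_n$. Define $A_n\in\Lscr(V_n)$ by
\[
 \langle-A_nv,v'\rangle_X=\af(v,v')\qquad\forall\,v,v'\in V_n,
\]
and set $A_{\omega,n}=A_n+\omega I$, $B_n=P_nB$ and $Q_n=P_nQ|_{V_n}$. The
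approximate system and its Riccati equation are
\begin{gather}
 \dot v=A_{\omega,n}v+B_nu,\qquad v(0)=v^0\in V_n,\label{eq:sysn}\\
 A_{\omega,n}^*\Pi_n+\Pi_nA_{\omega,n}-\Pi_nB_nR^{-1}B_n^*\Pi_n+Q_n=0 .
 \label{eq:ricn}
\end{gather}
Since $\langle Q_nv,v\rangle_X=\langle Qv,v\rangle_X$ on $V_n$, the cost for
\eqref{eq:sysn} is again $\Nscr_\infty(v,u)^2$. The two estimates in the proof of
Proposition \ref{pr:gen} used only \eqref{eq:coer}. Hence
$\|e^{A_nt}\|\le e^{-t/c}$, and \eqref{eq:res} holds for $A_n$ on $V_n$ with the
same constant.

\subsection{Convergence of $\Pi_n$ to $\Pi$}\label{sec4.2}

The subspaces are subject only to the condition imposed in \cite{SAMN}.

\begin{framed}
\begin{assumption}\label{as}
For each $x\in V$, $\ \inf_{v\in V_n}\|x-v\|_V\to0$ as $n\to\infty$.
\end{assumption}
\end{framed}

Let $E_n$ be the orthogonal projection of $H^1_0$ onto $H_n$ (the elliptic
projection) and put
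\[
 \eps_n=\|(I-E_n)G\|_{\Lscr(L^2,H^1_0)}\le\|G\|_{\Lscr(L^2,H^1_0)} .
\]
Under Assumption \ref{as} we have $E_n\to I$ strongly. Since $G$ is compact, and
$V$ is densely and continuously embedded in $X$, the assumption implies
\begin{equation}\label{eq:eps}
 \eps_n\to0,\qquad P_nx\to x\quad\forall\,x\in X .
\end{equation}

We compare $A$ and $A_n$ on the closed subspace $W_n=L^2\times H_n$ of $X$, which
contains both $V_n$ and the range of $B$.

\begin{framed}
\begin{proposition}\label{pr:error}
Let $0<\tau<\infty$, $v^0\in V_n$ and $f\in L^2((0,\tau);W_n)$. The solutions of
\[
 \dot{\tilde x}=A\tilde x+f,\qquad \dot v=A_nv+P_nf,\qquad \tilde x(0)=v(0)=v^0
\]
satisfy
$\|\tilde x-v\|_{(0,\tau)}\le C\sqrt{\eps_n}\,\big(\|v^0\|_X+\|f\|_{(0,\tau)}\big)$.
\end{proposition}
\end{framed}

\begin{proof}
We compare in turn the inverses, the resolvents and the trajectories.

\smallskip\noindent{\bf Step 1.}
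Let $h=\sbm{\phi\\ \chi}\in W_n$ and $\sbm{y\\z}=-A_n^{-1}P_nh$. By the
definitions of $A_n$ and $G$,
\[
 \langle\eta y+z,p\rangle_{H^1_0}+\langle\kappa z-y,q\rangle_{H^1_0}
 =\langle G\phi,p\rangle_{H^1_0}+\langle\chi,q\rangle_{H^1_0}
 \qquad\forall\,p,q\in H_n .
\]
As $y,z,\chi\in H_n$, this means that $\eta y+z=E_nG\phi$ and $\kappa z-y=\chi$.
Thus $-A_n^{-1}P_nh=S^{-1}\sbm{E_nG\phi\\ \chi}$. When we subtract this from
\eqref{eq:inv}, $\chi$ cancels, and we get
\begin{equation}\label{eq:key}
 \|A^{-1}h-A_n^{-1}P_nh\|_X
 =\left\|S^{-1}\bbm{(I-E_n)G\phi\\0}\right\|_X\le C\eps_n\|h\|_X
 \qquad\forall\,h\in W_n .
\end{equation}

\smallskip\noindent{\bf Step 2.}
For $\sigma\in\rline$ put
$D_n(\sigma)=(i\sigma I-A)^{-1}-(i\sigma I-A_n)^{-1}P_n$. Given $w\in W_n$, let
\[
 g=(i\sigma I-A_n)^{-1}P_nw,\qquad h=i\sigma g-w,\qquad r=A^{-1}h-g .
\]
Then $h\in W_n$ and $g=A_n^{-1}P_nh$. The resolvent bound for $A_n$ gives
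$\|h\|_X\le C\|w\|_X$, so $\|r\|_X\le C\eps_n\|w\|_X$ by \eqref{eq:key}. Next,
$g+r=A^{-1}h$ lies in $D(A)$ and $(i\sigma I-A)(g+r)=w+i\sigma r$. Therefore
\[
 D_n(\sigma)w=r-i\sigma(i\sigma I-A)^{-1}r ,
\]
which has norm at most $C\|r\|_X$ by \eqref{eq:res}. Each of the two resolvents
in $D_n(\sigma)$ also has norm at most $C/|\sigma|$. Altogether,
\begin{equation}\label{eq:D}
 \|D_n(\sigma)w\|_X\le C\min\{\eps_n,|\sigma|^{-1}\}\,\|w\|_X
 \qquad\forall\,w\in W_n .
\end{equation}

\smallskip\noindent{\bf Step 3.}
Extend $f$ by zero to $\rline$, solve both equations for all $t\ge0$, and set the
solutions to zero for $t<0$. They decay exponentially, and the Fourier transform
of $\tilde x-v$ is $D_n(\sigma)(v^0+\hat f(\sigma))$, where $v^0$ and
$\hat f(\sigma)$ lie in $W_n$. Since
$\int_\rline\min\{\eps_n,|\sigma|^{-1}\}^2d\sigma=4\eps_n$, Plancherel's theorem
and \eqref{eq:D} give
\[
 \|\tilde x-v\|_{(0,\infty)}
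 \le C\big(\sqrt{\eps_n}\,\|v^0\|_X+\eps_n\|f\|_{(0,\tau)}\big).
\]
The claim follows because $(\eps_n)$ is bounded.
\end{proof}

The next proposition shows that \eqref{eq:sys} can track every trajectory of
\eqref{eq:sysn}. It assumes no stability property of \eqref{eq:sysn}, and its
constant is independent of the horizon.

\begin{framed}
\begin{proposition}\label{pr:track}
Let $K$ stabilize $(A_\omega,B)$. There is a constant $C_K$ such that the
following holds for every $n$, with $\delta_n=C_K\sqrt{\eps_n}$. Let $v$ solve
\eqref{eq:sysn} for a continuous input $u:[0,\infty)\to\rline^m$. Let $x$ solve
\eqref{eq:sys} with $x^0=v^0$ and with the input
\[
 \tilde u=u+K(x-v).
\]
Then
\begin{equation}\label{eq:track}
 \Nscr_\tau(x-v,\tilde u-u)\le\delta_n\big(\|v^0\|_X+\Nscr_\tau(v,u)\big)
 \qquad\forall\,\tau\in(0,\infty).
\end{equation}
\end{proposition}
\end{framed}

\begin{proof}
The function $f=\omega v+Bu$ takes values in $W_n$, and
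\[
 \dot v=A_nv+P_nf,\qquad \dot x=Ax+f+(\omega I+BK)(x-v).
\]
With $\tilde x$ as in Proposition \ref{pr:error}, the difference
$\theta=x-\tilde x$ solves
\[
 \dot\theta=(A_\omega+BK)\theta+(\omega I+BK)(\tilde x-v),\qquad\theta(0)=0 .
\]
As $\|e^{(A_\omega+BK)t}\|$ is integrable on $(0,\infty)$, Young's convolution
inequality gives $\|\theta\|_{(0,\tau)}\le C\|\tilde x-v\|_{(0,\tau)}$. Since
$x-v=\theta+(\tilde x-v)$, Proposition \ref{pr:error} yields
\[
 \|x-v\|_{(0,\tau)}\le C\sqrt{\eps_n}\,\big(\|v^0\|_X+\|f\|_{(0,\tau)}\big).
\]
It remains to note that $\|f\|_{(0,\tau)}\le C\Nscr_\tau(v,u)$ and
$\tilde u-u=K(x-v)$.
\end{proof}

We can now prove the main result. It consists of \cite[Theorem 4.5]{SAMN}
together with the estimate \eqref{eq:rate}.

\begin{framed}
\begin{theorem}\label{thm:main}
Let $0<\omega<\omega_0$, let $Q$ and $R$ be as above, and suppose that
\eqref{eq:hautus} and Assumption \ref{as} hold.
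\begin{enumerate}
\item[(a)] Equation \eqref{eq:ric} has a unique nonnegative solution
$\Pi\in\Lscr(X)$, and $K_\infty=-R^{-1}B^*\Pi$ stabilizes $(A_\omega,B)$.
\item[(b)] There is an $n_0$ such that $(A_{\omega,n},B_n)$ is stabilizable for
all $n>n_0$. For any such $n_0$ and each $n>n_0$, equation \eqref{eq:ricn} has a
unique nonnegative solution $\Pi_n\in\Lscr(V_n)$, and $K_n=-R^{-1}B_n^*\Pi_n$
stabilizes $(A_{\omega,n},B_n)$.
\item[(c)] For all sufficiently large $n$,
\begin{equation}\label{eq:rate}
 \|\Pi_nP_n-P_n\Pi P_n\|_{\Lscr(X)}\le C\sqrt{\eps_n}\,.
\end{equation}
\item[(d)] As $n\to\infty$, we have $\Pi_nP_nx\to\Pi x$ for every $x\in X$ and
$\|K_nP_n-K_\infty\|_{\Lscr(X,\rline^m)}\to0$. For all sufficiently large $n$,
the gain $K_\omega=K_nP_n$ solves Problem \ref{prob}.
\end{enumerate}
\end{theorem}
\end{framed}

\begin{proof}
Part (a) follows from Theorems \ref{thm:stab} and \ref{thm:lqr}. We will apply
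Proposition \ref{pr:track} twice, both times with $K=K_\infty$. By \eqref{eq:eps}
we have $\delta_n\le1/2$ for all large $n$. Fix such an $n$, take $v^0\in V_n$
with $\|v^0\|_X=1$, and put $\rho=\langle\Pi v^0,v^0\rangle_X^{1/2}$.

\smallskip\noindent{\bf Step 1.}
Drive \eqref{eq:sysn} by the feedback $u=K_\infty v$. The tracking input is then
$\tilde u=K_\infty x$. So $(x,\tilde u)$ is the optimal pair for \eqref{eq:sys},
and $\Nscr_\tau(x,\tilde u)\le\rho$. For finite $\tau$, the triangle inequality
and \eqref{eq:track} give
$\Nscr_\tau(v,u)\le\rho+\delta_n(1+\Nscr_\tau(v,u))$. Rearranging and then
letting $\tau\to\infty$, we obtain
\begin{equation}\label{eq:finite}
 (1-\delta_n)\,\Nscr_\infty(v,u)\le\rho+\delta_n .
\end{equation}
Thus every solution of $\dot v=(A_{\omega,n}+B_nK_\infty)v$ is square integrable.
Since $V_n$ is finite-dimensional, $K_\infty|_{V_n}$ stabilizes
$(A_{\omega,n},B_n)$. Theorem \ref{thm:lqr} applies to \eqref{eq:sysn} whenever
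this pair is stabilizable, so (b) is proved. The minimal cost
$\rho_n^2=\langle\Pi_nv^0,v^0\rangle_X$ is at most $\Nscr_\infty(v,u)^2$, and
\eqref{eq:finite} gives
\begin{equation}\label{eq:upper}
 \rho_n\le\rho+\delta_n(1+\rho_n),\qquad \rho_n\le2\|\Pi\|^{1/2}+1 .
\end{equation}

\smallskip\noindent{\bf Step 2.}
Now drive \eqref{eq:sysn} by its own optimal feedback $u=K_nv$, so that
$\Nscr_\infty(v,u)=\rho_n$. By \eqref{eq:track}, the tracking pair satisfies
$\Nscr_\infty(x,\tilde u)\le\rho_n+\delta_n(1+\rho_n)$. It is therefore
admissible in the LQR problem for \eqref{eq:sys} with $x^0=v^0$, and hence
\[
 \rho\le\rho_n+\delta_n(1+\rho_n).
\]
Together with \eqref{eq:upper} this gives
$|\rho_n^2-\rho^2|\le C\sqrt{\eps_n}$ for every unit vector $v^0\in V_n$. The
operator $\Pi_nP_n-P_n\Pi P_n$ is self-adjoint and vanishes on $V_n^\perp$, so
its norm is the supremum of $|\rho_n^2-\rho^2|$ over these $v^0$. This proves
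(c).

\smallskip\noindent{\bf Step 3.}
By \eqref{eq:eps}, $P_n\Pi P_n\to\Pi$ strongly, and so $\Pi_nP_n\to\Pi$ strongly
by (c). Since $B$ has finite rank, $(\Pi_nP_n-\Pi)B\to0$ in norm. As
$B_n^*=B^*|_{V_n}$, it follows that
\[
 K_nP_n-K_\infty=-R^{-1}\big((\Pi_nP_n-\Pi)B\big)^*\longrightarrow0
 \quad\text{in }\Lscr(X,\rline^m).
\]
Finally, \eqref{eq:pert} with $F=A_\omega+BK_\infty$ and $D=B(K_nP_n-K_\infty)$
shows that $K_nP_n$ stabilizes $(A_\omega,B)$ for large $n$. This proves (d).
\end{proof}

The next two remarks relate the theorem to earlier work. Neither is needed in its
proof.

\begin{remark}\label{rm:uniform}
In \cite{SAMN}, $n_0$ is an index beyond which a fixed gain $K$ stabilizing
$(A_\omega,B)$ also stabilizes $(A_{\omega,n},B_n)$, uniformly in $n$. Part (b)
covers every such index. The uniform statement \cite[Proposition 4.3]{SAMN} is
itself a quick consequence of Proposition \ref{pr:track} and Datko's argument
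\cite[Chapter 4, Theorem 4.1]{Pa}. Indeed, let $\dot v=(A_{\omega,n}+B_nK)v$. The
tracking pair is $(x,Kx)$, whose cost is at most $C\|v^0\|_X^2$. As in Step 1 we
get $\|v\|_{(0,\infty)}\le C\|v^0\|_X$ for large $n$. Integrating
$\frac{d}{dt}\|v\|_X^2\le2(\omega+\|BK\|)\|v\|_X^2$ then gives
$\|v(t)\|_X\le C\|v^0\|_X$. By time invariance $\|v(t)\|_X\le C\|v(s)\|_X$ for
$s\le t$, so
\[
 t\|v(t)\|_X^2\le C\|v\|_{(0,t)}^2\le C\|v^0\|_X^2 .
\]
The closed-loop semigroups are thus uniformly bounded and have norm at most $1/2$
at a time independent of $n$. This is uniform exponential stability.
\end{remark}

\begin{remark}\label{rm:noncompact}
Norm convergence fails if $W_n$ is replaced by $X$ in \eqref{eq:key}, or if
$P_n\Pi P_n$ is replaced by $\Pi$ in \eqref{eq:rate}, because neither $A^{-1}$
nor $\Pi$ is compact. To see this, for large $j$ let $w_j\in X_j$ be a unit
eigenvector of $A$ for $\mu_j^+$. These vectors are orthonormal and
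$\|A^{-1}w_j\|_X\to1/\omega_0$, so $A^{-1}$ is not compact. By \eqref{eq:ric},
\[
 \langle Qw_j,w_j\rangle_X=\|R^{-1/2}B^*\Pi w_j\|_{\rline^m}^2
 -2(\mu_j^++\omega)\langle\Pi w_j,w_j\rangle_X .
\]
If $\Pi$ were compact, the right side would tend to zero, contradicting the
coercivity of $Q$.
\end{remark}

%=====================================================================
\section{Examples}\label{sec5}

We evaluate $\eps_n$ for the two schemes used in the simulations of
\cite[Section 5]{SAMN}. Both satisfy Assumption \ref{as}. In both cases, if
$0<\omega<\omega_0$ and \eqref{eq:hautus} holds, the error in \eqref{eq:rate} is
$O(n^{-1/2})$. We do not claim that this order is optimal.

\subsection{Example 1: linear elements on an interval}

Let $\Omega=(0,1)$ and let $H_n$ consist of the piecewise linear functions in
$H^1_0$ on the uniform mesh of size $1/n$. On each cell, $(E_nw)'$ is the mean of
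$w'$. The Poincar\'e--Wirtinger inequality gives
$\|w-E_nw\|_{H^1_0}\le(\pi n)^{-1}\|w''\|_{L^2}$ for $w\in H^2\cap H^1_0$. Taking
$w=G\phi$, we find $\eps_n\le1/(\pi n)$.

\subsection{Example 2: eigenfunctions on a square}

Let $\Omega=(0,1)^2$ and let $H_n$ be spanned by
$\sin(j\pi\xi_1)\sin(k\pi\xi_2)$ for $1\le j,k\le n$. Here $E_n$ truncates the
eigenfunction expansion, so $\eps_n^{-2}$ is the smallest eigenvalue belonging to
an omitted eigenfunction. Hence $\eps_n=\pi^{-1}((n+1)^2+1)^{-1/2}$.

%=====================================================================
\section{Conclusion}\label{sec6}

Under the hypotheses of \cite{SAMN}, we have given a direct proof that Galerkin
LQR gains converge and eventually solve the $\omega$-stabilization problem for
\eqref{eq:pide}. The lack of compactness is handled entirely by the cancellation
in \eqref{eq:key}, which occurs because one space $H_n$ is used for both
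components of the state. A single tracking estimate then gives both the
stabilizability of the approximate systems and the convergence of their Riccati
operators. Schemes with different spaces for the two components, and unbounded
control operators, are not covered by this argument.

\end{document}
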